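# Optimal Sample Sizes for PAC Clustering of Disjoint DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mishra, Oblinger and Pitt showed how to cluster a distribution on $\{0,1\}^d$ into $k$ disjoint terms using $O(kd/\gamma+k^2d^3/\epsilon^2)$ examples. Here $\gamma$ is the mass left uncovered, and $\epsilon$ is the loss in average term length against the best $k$ terms that cover the support. We determine how far this bound can be improved. (1) For large $d$, $2\le k\le d^{1/3}$, and small $\gamma$ and $\epsilon/d$, the optimal sample size is $\Theta(kd/\gamma+kd^2/\epsilon+k^2d^2\ln d/\epsilon^2)$. (2) In the same range, the last summand disappears if $2k-1$ terms may be output. For fixed $k$ we find the optimal order for every fixed number $K\ge k$ of output terms, and $2k-2$ terms are not enough. (3) For every finite intersection-closed concept class with a bounded monotone measure of tightness, $2k-1$ clusters give a sample size of order $1/\epsilon$. With $2k-2$ clusters, order $1/\epsilon^2$ can be necessary.

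## 1 Introduction

In the PAC clustering model of Mishra, Oblinger and Pitt [MOP01], an algorithm sees examples from an unknown distribution and must describe its clusters by concepts from a given class. The descriptions should cover nearly all of the distribution and be nearly as tight as the best $k$ descriptions. The model also lets the algorithm use more than $k$ clusters.

This paper asks how many examples such an algorithm needs, and how much the additional clusters save. We answer both questions for the class that [MOP01] introduced with the model, disjoint DNF expressions. The lower bounds hold regardless of running time. The upper bounds keep the $d^{O(k^2)}$ enumeration cost of the original algorithm.

**Disjoint DNF clustering** The clusters are disjoint conjunctions over $d$ variables, and the quality of a clustering is the expected length of the conjunction that a random point satisfies. The proof of [MOP01, Theorem 4.2] uses $O(kd/\gamma+k^2d^3/\epsilon^2)$ examples. (The statement there takes the minimum of two expressions, but the proof needs both.)

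For large $d$, $2\le k\le d^{1/3}$, and $\gamma$ and $\epsilon/d$ below an absolute constant, we show that the optimal number is
$$\Theta\left(\frac{kd}{\gamma}+\frac{kd^2}{\epsilon}+\frac{k^2d^2\ln d}{\epsilon^2}\right).$$
The first summand pays for coverage. The second pays for clusters that are rare but have long descriptions. The third pays for choosing a separating variable for each pair of clusters. In particular, clustering needs quadratically many examples in $d$, although linearly many suffice for PAC learning the same expressions.

**Additional clusters** Suppose that $K\ge k$ terms may be output. For fixed $k\geq 2$ and $K$, large $d$, and small $\gamma$ and $\epsilon/d$, we show that the optimal sample size is
$$\Theta\left(\frac d\gamma+\frac{d^2}{\epsilon}+\psi_K(\epsilon)\,d^2\ln d\right),$$
with $\psi_K$ given in Table 1. The constants may now depend on $k$ and $K$. We do not determine their growth with $k$ when $k<K<2k-1$.

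| Output terms | $K=k$ | $k<K\le 2k-3$ | $k<K=2k-2$ | $K\ge 2k-1$ |
|---|---|---|---|---|
| $\psi_K(\epsilon)$ | $\dfrac1{\epsilon^2}$ | $\dfrac1{\epsilon(1+\epsilon)}$ | $\dfrac1{(1+\epsilon)^2}$ | $0$ |

Table 1: The effect of additional terms.

The number $2k-1$ has a simple source. Suppose the sample cannot tell which of two different clusterings is better. Cutting one cluster of the first along the second gives every point of that cluster the better of its two descriptions, and uses $k-1$ more clusters. We show that the gain compensates for the leading sampling error.

This works in every finite intersection-closed class with bounded monotone tightness, and gives a sample size of order $1/\epsilon$. Conversely, for every $k\ge2$ we give such a class in which $2k-2$ clusters require order $1/\epsilon^2$ examples when $\gamma$ is small. The reason is Tarsi's lemma on minimally unsatisfiable formulas.

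**Related Work** The $k$-median bounds of [MOP01] were improved by Czumaj and Sohler [CS07] and by Ben-David [Ben07]. Mishra, Ron and Swaminathan [MRS04] studied conjunctive clusters under a different objective. For the disjoint DNF problem, we know of no earlier improvement of the sample size and no earlier sample lower bound. Hardness results for properly learning DNF, such as [PV88], concern running time.

Several of our tools have precedents. Taking an empirical optimum and improving it slightly outside the class is the idea behind Audibert's star algorithm for squared loss [Aud07]. There the gain comes from strong convexity, whereas our objective is linear and the gain comes from intersecting concepts. Section 4.1 adapts the rare-example method of [EHKV89]. Hiding many small biases in a distribution is standard, and was used for quantization in [BLL98]. The arrangement of subcubes in Section 4.2 is a many-copy version of the signatures of [MOP01], and also underlies the sink function of [CMS19].

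## 2 Preliminaries

Let $C$ be a finite class of nonempty subsets of $X$, with $X\in C$. A *tightness* is a function $\tau:C\to[0,M]$ such that $c\subseteq c'$ implies $\tau(c)\ge\tau(c')$. A *$K$-clustering* $T$ is a set of at most $K$ disjoint members of $C$. Put $q_T(x)=\tau(c)$ if $x\in c\in T$, and $q_T(x)=0$ if $x$ is uncovered.

For a distribution $D$, write $D(T)$ for the covered mass, and define
$$Q(T,D)=E_D(q_T),\qquad \mathrm{Opt}_k(D)=\max\{Q(T,D): T\text{ a $k$-clustering},\ D(T)=1\}.$$
A sample $S$ is identified with its empirical distribution.

**Definition 2.1.** *The sample size $m_K=m_K(k,\gamma,\epsilon)$ is the least $m$ for which some algorithm does the following. For every $D$, given $m$ independent examples, it outputs with probability at least $9/10$ a $K$-clustering $T$ with $D(T)\ge1-\gamma$ and $Q(T,D)\ge \mathrm{Opt}_k(D)-\epsilon$.*

Unless stated otherwise, $X=\{0,1\}^d$, $C$ consists of the satisfiable terms, and $\tau(t)=|t|$ is the number of literals. Inclusion and intersection of terms always refer to the subcubes they define.

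This is $(1,K/k)$-PAC clustering as in [MOP01, Definition 4.1], with the benchmark required to cover the support of $D$. That is the benchmark for which the proof of their Theorem 4.2 works, and our lower bounds refer to it. A benchmark required to cover the whole cube would have quality at most $k-1$, whatever the data.

We use the skeletons of [MOP01]. Given a $K$-clustering $T=\{t_i\}$, choose one conflicting variable for each pair of terms. The *skeleton* $s_i\supseteq t_i$ keeps only the literals of $t_i$ chosen for pairs that involve $t_i$. The skeletons are disjoint and have at most $K-1$ literals each.

Put $f_T=\sum_i|t_i|\mathbf 1_{s_i}$. These functions form a class $F_K$ of size at most $(2d+1)^{K^2}$. Since $f_T=q_T$ on covered points,
$$Q(T,D)\ge E_D(f_T)-d\,(1-D(T)).\tag{1}$$

**Lemma 2.1.** *Let $S$ consist of $m$ examples from $D$. Each of the following holds with probability at least $1-\delta$.*

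*(i) For a given finite class $F$ of functions into $[0,M]$, every $f\in F$ satisfies $|E_S(f)-E_D(f)|\le M\sqrt{\ln(2|F|/\delta)/(2m)}$.*

*(ii) Every $K$-clustering $T$ that covers $S$ satisfies $1-D(T)\le (K\ln(|C|+1)+\ln(1/\delta))/m$.*

Part (i) is [MOP01, Lemma 3.1], and part (ii) is the counting bound of [BEHW87]. We also need a form of Fano's inequality [CT06].

**Lemma 2.2.** *For $a\in[N]$, $N\ge 2$, let $D_a=(1-\pi)D'+\pi(1+g_a)D''$, where $|g_a|\le\theta\le1$ and $E_{D''}(g_a)=0$. From $m$ examples, a uniformly random $a$ can be identified with probability at most $(m\pi\theta^2+\ln2)/\ln N$.*

*Proof.* By convexity, the relative entropy of $D_a$ with respect to $(1-\pi)D'+\pi D''$ is at most $\pi E_{D''}(g_a^2)\le\pi\theta^2$. So the mutual information between $a$ and the sample is at most $m\pi\theta^2$. Fano's inequality gives the claim. □

## 3 Clustering by Refinement

We first treat general concept classes, and then sharpen the bounds for DNF.

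### 3.1 Intersection-Closed Classes

Assume that every nonempty intersection of two members of $C$ belongs to $C$. The following algorithm outputs at most $k+r-1$ clusters.

> **Algorithm Refine$(r)$**
>
> 1. Draw a sample $S$.
> 2. Find a $k$-clustering $\hat T$ that covers $S$ and maximizes $Q(\hat T,S)$.
> 3. Consider all ways of replacing one cluster $c\in\hat T$ by at most $r$ disjoint concepts that lie inside $c$ and cover $S\cap c$.
> 4. Output the resulting clustering $U$ with the largest $Q(U,S)$.

Let $T^*$ attain $\mathrm{Opt}_k(D)$. It covers $S$ with probability one. Write $q^*=q_{T^*}$, $\hat q=q_{\hat T}$, $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.

**Lemma 3.1.** *Let $f=q_U-q^*$.*

*(i) If each cluster of $\hat T$ meets at most $r$ clusters of $T^*$, as is always the case for $r=k$, then $E_S(f^-)\le kE_S(f)$.*

*(ii) For DNF clustering and $r\ge2$, we always have $E_S(f^-)\le kd\,E_S(f)$.*

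*Proof.* Let $g=E_S(q_U-\hat q)$. The choice of $\hat T$ gives $g\le E_S(f)$. For $c\in\hat T$ put $e_c=E_S(\mathbf 1_c\,(q^*-\hat q)^+)$. By monotonicity $q_U\ge\hat q$ on $S$, so $E_S(f^-)\le\sum_c e_c$.

For (i), step 3 may replace $c$ by its nonempty intersections with the clusters of $T^*$. Each sample point of $c$ then receives tightness at least $\max(\hat q,q^*)$. Hence $e_c\le g$.

For (ii), if $|c|=d$ then $e_c=0$. Otherwise, splitting $c$ on a free variable gains $S(c)\ge e_c/d$, so $e_c\le dg$.

Summing over $c$ proves both parts. □

The next lemma shows that an inequality of this kind on the sample leaves an error of order only $1/m$.

**Lemma 3.2.** *Let $F$ be a finite class of functions into $[-M,M]$, and let $\kappa\ge1$. With probability at least $1-\delta$, every $f\in F$ with $E_S(f^-)\le\kappa E_S(f)$ satisfies*
$$E_D(f)\ge-\frac{3\kappa M\ln(|F|/\delta)}{m}.$$

*Proof.* Fix $f$ and put $u=f/(3\kappa M)$. The sample condition gives $E_S|f|=E_S(f)+2E_S(f^-)\le3\kappa E_S(f)$, and therefore $E_S(u-u^2)\ge0$.

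Since $|u|\le1/3$, we have $e^{u-u^2}\le1+u$. By Markov's inequality, the sample condition has probability at most
$$\big(E_D(e^{u-u^2})\big)^m\le e^{mE_D(u)}.$$
This is less than $\delta/|F|$ for each $f$ that violates the conclusion. □

**Theorem 3.1.** *Let $C$ be finite and intersection-closed, with tightness in $[0,M]$. Put $\Lambda=(2k-1)\ln(|C|+1)+\ln(2/\delta)$. Given $m\ge\Lambda\max\{1/\gamma,\ 3kM/\epsilon\}$ examples, Refine$(k)$ outputs a $(2k-1)$-clustering $U$ such that, with probability at least $1-\delta$, $D(U)\ge1-\gamma$ and $Q(U,D)\ge\mathrm{Opt}_k(D)-\epsilon$.*

*Proof.* Coverage follows from Lemma 2.1(ii). For quality, apply Lemma 3.2 with $\kappa=k$ to the functions $q_T-q^*$, where $T$ ranges over all $(2k-1)$-clusterings. By Lemma 3.1(i), $q_U-q^*$ meets the sample condition. Allow failure probability $\delta/2$ in each step. □

### 3.2 Disjoint DNF

For terms, steps 2 and 3 can be carried out as in [MOP01]: enumerate the possible skeletons, and shrink each to the smallest term containing its sample points. This takes time $d^{O(k^2)}m$. Write
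$$\bar m=\frac{kd}{\gamma}+\frac{kd^2}{\epsilon}.$$

**Theorem 3.2.** *For $d,k\ge2$ and $0<\gamma\le1$, the following hold with absolute constants.*

*(a) $m_k=O(\bar m+k^2d^2\ln d/\epsilon^2)$.*

*(b) $m_{k+1}=O(\bar m+k^3d^2\ln d/\epsilon)$.*

*(c) $m_{2k-1}=O(\bar m+k^3d\ln d/\epsilon)$.*

*(d) $m_{2k-2}=O(\bar m+k^3d\ln d/\epsilon+k^4d^2\ln d)$ if $k\ge3$.*

*Proof.* Every probabilistic lemma is used with $\delta=1/30$. In each case the output $W$ covers $S$ and has at most $K<2k$ terms. By Lemma 2.1(ii), $O(\bar m)$ examples ensure $1-D(W)\le\min\{\gamma,\epsilon/(2d)\}$. By (1), it remains to show
$$E_D(f_W-q^*)\ge-\epsilon/2.\tag{2}$$
Note that $f_W=q_W$ on $S$, that $f_{T^*}=q^*$ on the support of $D$, and that $\ln|F_K|=O(k^2\ln d)$.

For (a), output $\hat T$. Then $E_S(f_W-q^*)\ge0$, and Lemma 2.1(i) for $F_K$ with accuracy $\epsilon/4$ gives (2).

For (b) and (c), run Refine$(2)$ and Refine$(k)$, respectively. Apply Lemmas 3.1 and 3.2 to $\{f-q^*:f\in F_K\}$, with $\kappa=kd$ and $\kappa=k$, respectively.

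For (d), also compute the $(k+1)$-clustering $V$ that covers $S$ and maximizes $Q(V,S)$. Output $V$ if $Q(V,S)\ge Q(\hat T,S)+1/(2k)$. Otherwise output the result $U$ of Refine$(k-1)$.

If $Q(W,S)\ge Q(T^*,S)+1/(2k)$, then Lemma 2.1(i) with accuracy $1/(4k)$ gives (2). This needs $O(k^4d^2\ln d)$ examples.

If not, then $W=U$, and
$$Q(V,S)<Q(U,S)+\frac1{2k}<Q(T^*,S)+\frac1k\le Q(\hat T,S)+\frac1k.$$
Splitting a cluster gains its sample mass. So in both $T^*$ and $\hat T$, every cluster of sample mass at least $1/k$ is a single point. The heaviest cluster of $T^*$ is thus a point $\{x\}$, and the cluster of $\hat T$ containing $x$ is also $\{x\}$. Each cluster of $\hat T$ therefore meets at most $k-1$ clusters of $T^*$. Lemmas 3.1(i) and 3.2 now give (2), as in (c). □

## 4 Lower Bounds

We give three constructions. The first accounts for $\bar m$. The second accounts for the remaining summand when $K=k$, and the third handles all $K\le2k-2$.

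### 4.1 Rarely Violated Literals

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. If $d\ge1/c$, $2\le k\le K\le d/40$, $\gamma\le c$ and $\epsilon\le cd$, then*
$$m_K\ge c\left(\frac{kd}{\gamma}+\frac{kd^2}{\epsilon\ln(2K/k)}\right).$$

*Proof.* Put $n=\lfloor d/8\rfloor$ and $h=k-1$. Choose words $w_0,\dots,w_h\in\{0,1\}^{d-n}$ at pairwise distance at least $n$, for instance from a padded Hadamard code. Call the other variables $y_1,\dots,y_n$, and let $o_i=(w_i,0^n)$.

Choose independent hidden bits $\xi_{ij}$ for $i\in[h]$ and $j\in[n]$, each equal to $1$ with probability $1/4$. A point of the component $P_i$ starts with $w_i$, and independently has each $y_j=1$ with probability $p\xi_{ij}$. Let $D$ give weight $1-\mu$ to the point $o_0$ and weight $\mu/h$ to each $P_i$. We choose $p\le1/2$ and $\mu\le1$ below.

With probability at least $0.99$ we have $\sum\xi_{ij}\le0.3hn$. Covering $o_0$ and each component by its smallest term then shows
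$$\mathrm{Opt}_k(D)\ge d-0.3\mu n.\tag{3}$$

Call a term *sharp* if it has fewer than $n/2$ free variables. A sharp term is compatible with at most one $w_i$, and it has more than $n/2$ literals on the $y_j$. Let $\varphi$ be the average over $i\in[h]$ of the $P_i$-mass covered by sharp terms of the output $T$. Then
$$Q(T,D)\le d-\mu(1-\varphi)n/2.\tag{4}$$

Suppose that an algorithm succeeds with $m\le h/(200p\mu)$ examples. Call $i$ *starved* if at most $1/(2p)$ examples come from $P_i$. By Markov's inequality, each $i$ is starved with probability at least $0.99$.

Condition on the sample and the algorithm's coins. The hidden bits remain independent. If $i$ is starved and received $u$ examples, then $\xi_{ij}=1$ with conditional probability at least $(1-p)^u/4\ge1/8$.

*The bound in $\epsilon$.* Take $\mu=20\epsilon/n$ and $p=16\ln(200K/k)/n$. For starved $i$, a sharp term has conditional expected $P_i$-mass at most $(1-p/8)^{n/2}$. Hence
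$$E(\varphi)\le0.01+(K/h)e^{-pn/16}\le0.02.$$
So $\varphi\le0.2$ with probability at least $0.9$. By (3) and (4), the algorithm loses at least $0.1\mu n=2\epsilon$ with probability at least $0.89$, a contradiction.

*The bound in $\gamma$.* Take $\mu=1$ and $p=500\gamma/n$. We may assume $pn\le0.1$ and $\epsilon\le0.05n$. With probability at least $0.79$, the algorithm succeeds, (3) holds, and at least $0.9h$ indices are starved.

On this event (4) gives $\varphi\ge0.3$. Since $P_i(o_i)\ge0.9$, at least $0.2h$ of the points $o_1,\dots,o_h$ lie in sharp terms. At least $0.1h$ of these have starved indices.

Take such an $i$. Flipping any $y_j$ fixed by the term containing $o_i$ gives a point $o_{ij}$ outside that term. No other term contains two of these points, since it would then contain $o_i$. So at least $n/2-K\ge n/4$ of them are uncovered.

The sample and the output thus determine at least $hn/40$ uncovered points $o_{ij}$ with $i$ starved. Whenever there are that many, Chebyshev's inequality shows that at least $hn/400$ of them have $\xi_{ij}=1$, except with conditional probability $0.01$. Each of these has mass at least $0.9p/h$, so the uncovered mass exceeds $\gamma$. This contradicts success.

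In both cases $m>h/(200p\mu)$, which proves the theorem. □

### 4.2 Exactly $k$ Clusters

**Theorem 4.2.** *There is an absolute constant $c>0$ such that $m_k\ge ck^2d^2\ln d/\epsilon^2$ whenever $d\ge1/c$, $2\le k\le d^{1/3}$ and $\epsilon\le cd$. This holds for every $\gamma$.*

We make about $k^2/4$ pairs of clusters compete for mass, each pair with its own hidden best separator.

Split $[k]$ into a set $I$ of $\lceil k/2\rceil$ short indices and a set $L$ of $\lfloor k/2\rfloor$ long indices. Put $R=|I||L|$, $N=\lfloor d^{1/4}\rfloor$ and $\sigma=1/1000$. Every pair $\{i,j\}\subseteq[k]$ gets a *block* of $N$ variables. We write their literals as $x_{ij}^a$ and $x_{ji}^a=\neg x_{ij}^a$, for $a\in[N]$.

Take $n$ further variables, with $d/2\le n\le3d/4$, and subsets $Y_1,\dots,Y_k$ of them such that
$$|Y_i|=n/4\ \ (i\in I),\qquad |Y_l|=n/2\ \ (l\in L),\qquad |Y_i\cap Y_j|\le|Y_i|/2\ \ (i\ne j).$$
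To obtain these, label the variables evenly by the vectors of a space over $\mathbb F_4$ that has $k$ pairwise independent linear forms. A space of size at most $12k$ suffices. Let $Y_i$ be the preimage under the $i$th form of one value if $i\in I$, and of two values if $i\in L$. Any variables left over are unconstrained.

Let $J_i$ be the term whose literals are all the $x_{ij}^a$ and all $\bar y$ with $y\in Y_i$. For $(i,l)\in I\times L$, let $G_{il}$ have all the literals of $J_i$ and $J_l$ except those of block $\{i,l\}$.

For $a\in[N]^{I\times L}$ and $\theta\le1/2$, the distribution $D_a$ has the following components:

- For each $i\in[k]$, the uniform distribution on $J_i$, with weight $(1-\sigma)/k$.
- For each $(i,l)\in I\times L$, a distribution on $G_{il}$ with weight $\sigma/R$. Its free variables are independent and uniform, except that $x_{li}^{a_{il}}$ is true with probability $(1+\theta)/2$.

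For $b\in[N]^{I\times L}$, obtain $t_j^b$ from $J_j$ by keeping, in each block $\{i,l\}$ with $(i,l)\in I\times L$ and $j\in\{i,l\}$, only the literal numbered $b_{il}$. These terms form a $k$-clustering $T_b$ that covers the support.

Every long term of $T_b$ exceeds every short one in length by the same amount $\Delta\ge n/4-N\ge d/10$. With $\mathrm{dist}$ denoting Hamming distance,
$$Q(T_b,D_a)=Q(T_a,D_a)-\frac{\sigma\theta\Delta}{2R}\,\mathrm{dist}(a,b).\tag{5}$$

**Lemma 4.1.** *For every $k$-clustering $T$ there is $b=b(T)$ such that $Q(T,D_a)\le Q(T_b,D_a)$ for all $a$.*

We first deduce the theorem from the lemma.

*Proof of Theorem 4.2.* Take $\theta=4\epsilon/(\sigma\Delta)$, and choose $a$ uniformly. By (5) and Lemma 4.1, a successful output has $\mathrm{dist}(a,b(T))\le R/2$. So some coordinate $a_{il}$ is identified with probability at least $0.45$. Apply Lemma 2.2 with $\pi=\sigma/R$, conditionally on the other coordinates. This gives
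$$m\ge\frac{(0.45\ln N-\ln2)R}{\sigma\theta^2}=\Omega\left(\frac{k^2d^2\ln d}{\epsilon^2}\right).\qquad\square$$

*Proof of Lemma 4.1.* Say that a term *touches* $J_i$ if it contains at least a $d^{-2}$ fraction of $J_i$. All but at most $2\log_2d$ of its literals are then literals of $J_i$. Put $B=kN+4\log_2d$. A term touching $J_i$ has length at most $|Y_i|+B$. If it also touches another $J_j$, its length is at most $|Y_i|/2+B$.

A term is *private* to $i$ if it touches $J_i$ and no other $J_j$. Call $i$ *good* if $J_i$ lies inside a private term $t_i\in T$. Let $v$ be the number of indices that are not good. The terms of $T$ other than the $t_i$ are *spare*, and there are at most $v$ of them.

A term $t_i$ uses only literals of $J_i$. Hence two such terms $t_i,t_j$ must conflict in block $\{i,j\}$. For good $i\in I$ and $l\in L$, let $b_{il}$ be the number of a conflicting variable. Choose the other coordinates of $b$ arbitrarily.

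*Case $v=0$.* The conflicts show that $t_i$ meets only components whose index includes $i$. Within the support, it lies inside $t_i^b$.

Suppose $t_i$ has more than one literal in $e_i$ of the blocks between $I$ and $L$. Then $|t_i|\le|t_i^b|+e_iN$. Each free bit takes either value with probability at least $1/4$, so
$$D_a(t_i)\le D_a(t_i^b)-\frac{e_i\sigma}{16R}.$$
We have $|t_i^b|\ge n/4$, and $n\sigma\ge64RN$ for large $d$. Hence $|t_i|D_a(t_i)\le|t_i^b|D_a(t_i^b)$. Now sum over $i$.

*Case $v\ge1$.* Terms that do not touch $J_i$ add at most $k\cdot d\cdot d^{-2}\le1$ to the mean of $q_T$ on $J_i$. That mean is therefore at most $|Y_i|+B+1$, while $q_{T_b}\ge|Y_i|$ on $J_i$.

There are at most $v$ spare terms, so at least $v/2$ of the indices that are not good have at most one private term. For such an $i$, private terms cover at most half of $J_i$. The bound on the mean then improves by $|Y_i|/4\ge d/32$.

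Call $G_{il}$ *affected* if $i$ or $l$ is not good, or if a spare term meets it. Among the terms of $T$, an unaffected $G_{il}$ can meet only $t_i$ and $t_l$. Hence $q_T\le q_{T_b}+B$ on it.

To count the affected pairs, fix a spare term $t$ and a good $i\in I$. Since $t$ is disjoint from $J_i$, it negates a literal of $J_i$. That literal belongs to $G_{il}$ for all but at most one $l$, so $t$ meets at most one $G_{il}$.

Each spare term, and each index that is not good, thus accounts for at most $|I|$ affected pairs. The total weight of these pairs is at most $2v|I|\sigma/R\le6\sigma v/k$. Altogether,
$$Q(T,D_a)-Q(T_b,D_a)\le B+1-\frac{(1-\sigma)vd}{64k}+\frac{6\sigma vd}{k}\le B+1-\frac{0.009\,d}{k}.$$
This is negative for large $d$, because $kB=O(d^{11/12})$. □

### 4.3 At Most $2k-2$ Clusters

Besides length, we consider the *step tightness* of a term, which is $1$ if $|t|\ge d/2$ and $0$ otherwise. Theorem 3.1 applies to it and gives $m_{2k-1}=O(1/\epsilon)$ for fixed $d,k,\gamma$ as $\epsilon\to0$. Part (a) below shows that the number $2k-1$ in that theorem cannot be lowered.

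**Theorem 4.3.** *Let $2\le k\le K\le2k-2$. There is $c>0$, depending only on $k$, such that the following hold for $d\ge1/c$.*

*(a) For step tightness and $\gamma,\epsilon\le c$, we have $m_K\ge c\ln d/\epsilon^2$.*

*(b) For length, $k\ge3$, $\epsilon\le cd$ and any $\gamma$, we have $m_K\ge cd^2\ln d/(1+\epsilon)^2$.*

*(c) For length, $k<K\le2k-3$, $\epsilon\le1/4$ and any $\gamma$, we have $m_K\ge cd^2\ln d/\epsilon$.*

Put $w=k-1$. Take $N$ disjoint groups of $w$ *switch* variables, and $n$ *payload* variables. Let $A_a$ be the conjunction of the variables in group $a$. For $a\in[N]$ and $\theta\le1$, let $H_a$ be the equal mixture of two distributions:

- The *background* is uniform on the points that satisfy none of $A_1,\dots,A_N$.
- The *signal* has payload zero. Its switches have density $1+\theta(\mathbf 1_{A_a}-2^{-w})$ with respect to the uniform distribution.

The support does not depend on $a$, and
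$$H_a(A_a)\ge2^{-k}(1+\theta/2),\qquad H_a(A_b)=2^{-k}\quad(b\ne a).\tag{6}$$

Let $x_1,\dots,x_w$ be group $a$. Our benchmark consists of the terms $x_1\cdots x_{j-1}\bar x_j$ for $j\le w$, together with the term that requires $A_a$ and payload zero. These $k$ terms are disjoint and cover the support.

Put $\gamma_0=4^{-K^2-1}$. The next lemma says that $K$ terms can exploit only one group.

**Lemma 4.2.** *Every $K$-clustering $T$ determines an index $b=b(T)$ with the following property. If $H_a(T)\ge1-\gamma_0$, then each term of $T$ with positive mass either lies inside $A_b$ or has background probability at least $4^{-K}/2$.*

*Proof.* Let $Z$ be the subcube with payload zero. Choose $b$ so that some skeleton meeting $Z$ lies inside $A_b$. If there is no such index, choose $b$ arbitrarily.

The skeletons cover $Z$. Otherwise, fix the at most $K^2$ skeleton variables as in an uncovered point of $Z$. This gives an uncovered set of mass at least $2^{-K^2}/4>\gamma_0$.

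So the skeletons that meet $Z$ partition it. Restricted to $Z$, they form a DNF tautology in the switch variables from which no term can be removed. Tarsi's lemma [AL86] states that a minimally unsatisfiable CNF has more clauses than variables. Applied to the negation of our tautology, it shows that at most $K-1<2w$ switch variables occur. Hence at most one whole group occurs.

Now let $t\in T$ have positive mass and skeleton $s$. If $s$ lies inside some $A_{b'}$, it has no background mass. It must then meet $Z$, and so $b'=b$.

Otherwise $s$ is compatible with the background. There the groups and the payload bits are independent, and any $j$ compatible literals from one group hold with probability at least $4^{-j}$. So $s$ has background probability at least $4^{-K}$. The set $s\setminus t$ is uncovered, so its background probability is at most $2\gamma_0\le4^{-K}/2$. □

*Proof of Theorem 4.3.* (a) Take $N=\lfloor d/(4w)\rfloor$, $n=d-wN$, $\theta=2^{k+2}\epsilon$ and $\gamma\le\gamma_0$. By (6), the benchmark has quality at least $2^{-k}+2\epsilon$.

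A term with background probability at least $4^{-K}/2$ has at most $2K+1$ payload literals, so its length is below $d/2$. By Lemma 4.2, a successful output therefore has quality at most $H_a(A_b)$. This forces $b=a$. Lemma 2.2 gives $m=\Omega(\ln N/\theta^2)$.

(b) Take $n=\lfloor\gamma_0d/8\rfloor$, $N=\lfloor n/w\rfloor$ and $\theta=2^{k+2}(\epsilon+6K)/n$. For small $c$ we have $\theta\le1$ and $\epsilon\le n$. Obtain $D_a$ from $H_a$ by appending $z=d-n-wN\ge d-2n$ variables that are always zero. With these variables fixed in every term, the benchmark has quality at least
$$q_0=z+nH_a(A_a).$$

We claim that any $K$-clustering $T$ with $Q(T,D_a)\ge q_0-\epsilon$ determines $a$. Since $Q(T,D_a)\le dD_a(T)$, we have $D_a(T)\ge1-3n/d\ge1-\gamma_0$.

Discard the terms of mass zero and delete the literals on the appended variables. These literals are all negative, so the terms stay disjoint. Apply Lemma 4.2 to the result.

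Because $w\ge2$, a term $t$ has background probability at most $(2/3)^{|t|}$. So the terms not inside $A_b$ have length at most $5K$.

A term $t\subseteq A_b$ with $j$ switch literals has $|t|\le n+j$ and $H_a(t)\le2^{-j}$. It contributes at most $nH_a(t)+1$ to the quality. Therefore
$$Q(T,D_a)\le z+nH_a(A_b)+6K.$$
If $b\ne a$, then by (6) the right side is at most $q_0-n\theta2^{-k-1}+6K<q_0-\epsilon$. This proves the claim. Lemma 2.2 again gives $m=\Omega(\ln N/\theta^2)$.

(c) Here $k-1\ge3$ and $K-1\le2(k-1)-2$. Take the construction of (b) for the parameters $k-1$, $K-1$ and error $1$. Let $o$ be the all-ones point, and let $D'_a$ give weight $1-\epsilon$ to $o$ and weight $\epsilon$ to $D_a$. Then
$$\mathrm{Opt}_k(D'_a)\ge(1-\epsilon)d+\epsilon q_0.$$

If $o$ is uncovered, or if its term meets the support of $D_a$, then $q_T(o)\le2n$. The quality is then at most $2n+d/4$, which is too small.

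So in a successful output the other terms, at most $K-1$ in number, have quality at least $q_0-1$ under $D_a$. By the claim in (b), they determine $a$. Lemma 2.2 with $\pi=\epsilon/2$ gives $m=\Omega(\ln N/(\epsilon\theta^2))$, where $\theta=O_k(1/d)$. □

### 4.4 The Optimal Sample Sizes

**Theorem 4.4.** *(i) There is an absolute constant $c>0$ such that, for $d\ge1/c$, $2\le k\le d^{1/3}$, $0<\gamma\le c$ and $0<\epsilon\le cd$,*
$$m_k=\Theta\left(\frac{kd}\gamma+\frac{kd^2}\epsilon+\frac{k^2d^2\ln d}{\epsilon^2}\right),\qquad m_{2k-1}=\Theta\left(\frac{kd}\gamma+\frac{kd^2}\epsilon\right),$$
*with absolute implied constants.*

*(ii) For fixed $K\ge k\ge2$ there is $c>0$ such that, for $d\ge1/c$, $0<\gamma\le c$ and $0<\epsilon\le cd$,*
$$m_K=\Theta\left(\frac d\gamma+\frac{d^2}\epsilon+\psi_K(\epsilon)\,d^2\ln d\right),$$
*with $\psi_K$ as in Table 1 and implied constants depending only on $k$ and $K$.*

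*Proof.* Part (i) follows from Theorems 3.2(a), 3.2(c), 4.1 and 4.2, since $k^2\ln d=O(d)$.

For (ii), note that $m_K$ is nonincreasing in $K$. The upper bounds follow by taking the best applicable part of Theorem 3.2. Here $\min\{\epsilon^{-2},\epsilon^{-1}\}$ has order $1/(\epsilon(1+\epsilon))$, and $\min\{\epsilon^{-2},1\}$ has order $(1+\epsilon)^{-2}$.

For the lower bounds, Theorem 4.1 supplies the first two summands. The third comes from Theorem 4.2 when $K=k$, and from Theorem 4.3(b) when $k<K=2k-2$. When $k<K\le2k-3$, it comes from Theorem 4.3(c) for $\epsilon\le1/4$, and from Theorem 4.3(b) for larger $\epsilon$. □

## References

[AL86] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 1986.

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems*, 2007.

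[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[Ben07] S. Ben-David. A framework for statistical clustering with constant time approximation algorithms for K-median and K-means clustering. *Machine Learning*, 66, 2007.

[BLL98] P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 44, 1998.

[CMS19] A. Chattopadhyay, N. Mande, and S. Sherif. The log-approximate-rank conjecture is false. In *ACM Symposium on Theory of Computing*, 2019.

[CS07] A. Czumaj and C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms*, 30, 2007.

[CT06] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

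[MOP01] N. Mishra, D. Oblinger, and L. Pitt. Sublinear time approximate clustering. In *ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[MRS04] N. Mishra, D. Ron, and R. Swaminathan. A new conceptual clustering framework. *Machine Learning*, 56, 2004.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.
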